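# SPARSE AND STABLE ENSEMBLE FORECASTING: SHARP LIMITS ON ONLINE REGRET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sequential ensemble is often asked to use few experts, change its weights slowly, and match the best convex combination of the whole pool. We determine how far these goals are compatible when the weights may depend on the current forecasts. We consider squared loss, data in a ball of diameter one, and randomized policies with at most $k$ positive weights, whose random draws do not affect the data. For $D$ series sharing one weight vector and $k\ge 2(D+1)$, vanishing average regret is attainable with mean squared weight movement of order $D/k^2$. In large pools, no smaller order suffices. For a single series, we find sharp constants for the long-run minimax regret, in the worst case over the pool size. With movement budget $b/k^2$, it is $\{(1-\sqrt b)_+^2+o(1)\}/(4k)$ as $k\to\infty$. If the weights move freely but experts are admitted in a vanishing fraction of periods, we compute it exactly for every $k$, and it is asymptotic to $0.6476\ldots/k^2$. Policies that ignore the current forecasts cannot improve on $1/(4k)$.

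## 1 INTRODUCTION

Regularized Ensemble Forecasting (REF) chooses combination weights from both the experts' past errors and their current forecasts (Su et al. 2026). Its sequential extension, online REF (Anonymous 2026), adds a penalty $\|w_t-w_{t-1}\|_2^2$ to stabilize the weights and an entmax parameterization to permit zero weights. Under stochastic assumptions, online REF has average regret $O(T^{-1/2})$ against the oracle ensemble, the best fixed convex combination in hindsight. That guarantee does not bound the number of active experts. We ask how far it can be strengthened to cover sparsity and stability together.

Existing results cover parts of this question. Averaging $k$ experts drawn from a dense weight vector costs $O(1/k)$ in squared loss, by Maurey's argument (Pisier 1981). Beygelzimer et al. (2015) show that order $1/k$ is optimal for online boosting with $k$ base learners. Carathéodory's theorem reproduces any scalar aggregate with two experts, but gives no control over movement. Limited switching (Kalai & Vempala 2005, Geulen et al. 2010) and limited subscriptions (Asi et al. 2026) provide stability against the best single expert. The closest geometric result is due to Hayakawa (2026): the mean of a bounded random vector in $\mathbb R^D$ is within $O(D/k)$ of the convex hull of $k$ samples with probability at least $1-2^{-D}$. To our knowledge, no earlier guarantee for sparse and stable weights improves on regret of order $1/k$ against the oracle ensemble.

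We make three contributions.

1. For $k\ge2(D+1)$, we convert any policy into a $k$-sparse policy with identical forecasts. If the original weights drift slowly, the new weights have mean squared movement $O(D/k^2)$, independently of the pool size. We prove a matching lower bound.
2. For a single series, we find the asymptotically exact trade-off between movement and regret.
3. For a single series and rarely changing active sets, we find the exact minimax regret for every $k$. We also find its order for $D\le k$ series.

The scalar lower bounds already hold under the assumptions used to analyze online REF.

## 2 SPARSE AND STABLE ENSEMBLES

### 2.1 Online Formulation

Let $\mathbb B\subset\mathbb R^D$ be a closed Euclidean ball of diameter one, with $\mathbb B=[0,1]$ when $D=1$. Online REF has $D=1$. Larger $D$ describes several series that share weights, which preserves linear identities among their forecasts.

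At period $t=1,\dots,T$, the decision maker sees forecasts $x_{t,1},\dots,x_{t,N}\in\mathbb B$, the columns of a matrix $X_t$. She chooses $w_t$ in the simplex $\Delta_N$, observes $y_t\in\mathbb B$, and incurs $\ell_t(w_t)=\|X_tw_t-y_t\|_2^2$. A policy may randomize and may know $N,T\ge2$. The data are fixed in advance, or random and independent of the policy's draws. A policy is *$k$-sparse* if every $w_t$ has at most $k$ positive entries.

Regret, movement, and the admission rate are

$$\mathrm{Reg}_T=\mathbb E\Big[\frac1T\sum_{t=1}^T\ell_t(w_t)-\min_{u\in\Delta_N}\frac1T\sum_{t=1}^T\ell_t(u)\Big],$$

$$\mathrm{Mov}_T=\frac1{T-1}\sum_{t=2}^T\mathbb E\|w_t-w_{t-1}\|_2^2,\qquad \mathrm{Adm}_T=\frac1{T-1}\sum_{t=2}^T\Pr(\operatorname{supp}w_t\not\subseteq\operatorname{supp}w_{t-1}).$$

Let $R^{\rm mov}_D(k,M)$ be the infimum of all $r$ such that, for every $N$, there are $k$-sparse policies, one for each $T$, with

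$$\limsup_{T\to\infty}\sup_{\rm data}\mathrm{Reg}_T\le r,\qquad \limsup_{T\to\infty}\sup_{\rm data}\mathrm{Mov}_T\le M.$$

Define $R^{\rm adm}_D(k,\rho)$ in the same way, with $\mathrm{Adm}_T$ and $\rho$ in place of $\mathrm{Mov}_T$ and $M$. Both values are nonnegative, since all experts may agree.

### 2.2 Weight Selection at Each Period

Let $k\ge2(D+1)$ and $m=k/8$. Draw independent uniform variables $U_1,\dots,U_N$ on $[0,1]$ once, and retain them for all periods. Given reference weights $u\in\Delta_N$ and current forecasts $X$, proceed in three steps.

**Sampling.** Set $\xi_i=\phi(mu_i,U_i)$, where

$$\phi(a,U)=2\Big(1-\frac{U}{\min\{a,1\}}\Big)_++(a-1)_+,\qquad\phi(0,U)=0.\tag{1}$$

Then $\mathbb E\xi=mu$, and $S=\operatorname{supp}\xi$ has expected size at most $m$.

**Calibration.** Let $A$ be $X$ with a row of ones appended. Let $v$ be the Euclidean projection of $\xi$ onto

$$\mathcal K=\{v\ge0:Av=mAu\}.\tag{2}$$

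**Thinning.** If $|S|>k/4$, let $v'$ be any vertex of $\mathcal K$. Otherwise, put $\mu=\sum_{i\notin S}v_i$, $c=4\mu/k$, and $I=\{i\notin S:v_i\le c\}$. Obtain $v'$ from $v$ by replacing $v_I$ with a vertex of $\{g\in[0,c]^I:A_Ig=A_Iv_I\}$. In either case, output $w=v'/m$.

The first two steps adapt permanent random numbers (Brewer et al. 1972) and calibration (Deville & Särndal 1992) from survey sampling. We make the positive sampling weights continuous so that Stein's identity applies.

### 2.3 Online Update of the Reference Weights

Any policy can supply the reference weights $u_t$. Our default is exponentiated gradient (Kivinen & Warmuth 1997), started from uniform weights:

$$u_{t+1,i}\propto u_{t,i}e^{-\eta g_{t,i}},\qquad g_{t,i}=2\langle X_tu_t-y_t,x_{t,i}\rangle,\qquad\eta=\sqrt{2\log N/T}.\tag{3}$$

The entries of $g_t$ lie in an interval of length two, so

$$\frac1T\sum_t\ell_t(u_t)-\min_u\frac1T\sum_t\ell_t(u)\le\eta,\qquad\|u_{t+1}-u_t\|_1\le\eta.\tag{4}$$

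The first inequality follows from convexity and the cumulative bound $\log N/\eta+\eta T/2$ for exponential weights (Cesa-Bianchi & Lugosi 2006, Theorem 2.2). For the second, the derivative of the update in its step size has $\ell_1$ norm equal to a mean absolute deviation of $g_t$, which is at most one.

## 3 THEORETICAL PROPERTIES

Algorithm 1 collects these steps.

> **Algorithm 1** Sparse and stable ensemble forecasting
>
> 1. Draw $U_1,\dots,U_N$.
> 2. For $t=1,\dots,T$:
>    - Observe $X_t$ and obtain $u_t$ from the reference policy.
>    - Obtain $w_t$ by sampling, calibration, and thinning, and forecast $X_tw_t$.
>    - Observe $y_t$ and update the reference policy.

**Theorem 1.** *There is an absolute constant $C$ such that the following hold whenever $k\ge2(D+1)$.*

*(i) For any reference policy, Algorithm 1 is $k$-sparse, satisfies $X_tw_t=X_tu_t$ in every period, and has*
$$\mathbb E\|w_t-w_{t-1}\|_2^2\le C\Big(\frac D{k^2}+\mathbb E\|u_t-u_{t-1}\|_1^2\Big).$$
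*With the update (3), $\mathrm{Reg}_T\le\sqrt{2\log N/T}$ and $\mathrm{Mov}_T\le C(D/k^2+2\log N/T)$.*

*(ii) The order $D/k^2$ is optimal:*
$$R^{\rm mov}_D\Big(k,\frac{CD}{k^2}\Big)=0,\qquad R^{\rm mov}_D\Big(k,\frac D{32k^2}\Big)\ge\frac1{64k}.$$

**Remark 1.** The conversion in part (i) does not use boundedness, so online REF can serve as the reference policy. Under the assumptions of Theorem 1 of Anonymous (2026), Lemmas 1–2 and Assumption 4 of that paper imply that its weights approach a fixed vector in mean, averaged over periods. The drift term therefore vanishes on average. For any $k\ge4$, the converted policy has the same regret as online REF, uses at most $k$ experts, and has movement $O(1/k^2)+o(1)$ as $T\to\infty$.

For a single series, the next result describes the whole transition.

**Theorem 2.** *For every $k\ge1$ and $b\ge0$,*
$$R^{\rm mov}_1(k,b/k^2)\ge\frac{\big(1-\sqrt b-\sqrt{3/k}\big)_+^2}{4k}.$$
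*For every fixed $b\ge0$,*
$$\lim_{k\to\infty}4k\,R^{\rm mov}_1(k,b/k^2)=(1-\sqrt b)_+^2.$$

Stability can also be required of the active set, with the weights inside it left free.

**Theorem 3.** *(i) For every $k\ge1$,*
$$R^{\rm adm}_1(k,0)=V_k:=\max_{q,\theta\in[0,1]}\big\{(1-q)^k\theta^2+q^k(1-\theta)^2-(\theta-q)^2\big\}.$$
*In particular, $V_1=1/4$, $V_2=1/8$, $V_3=1/16$, and*
$$\lim_{k\to\infty}k^2V_k=\max_{\lambda>0}\frac{\lambda^2}{e^\lambda-1}=0.6476\ldots.$$

*(ii) For $1\le D\le k$,*
$$\frac D{32k^2}\le R^{\rm adm}_D(k,0)\le\frac{8(D+1)}{k(k+1)}.$$

*(iii) For every $k\ge1$ and $0\le\rho<1$, we have $R^{\rm adm}_1(k,\rho)\ge(1-\rho)^3/(8k^2)$.*

By part (iii), no admission rate below one allows vanishing regret for all pool sizes, however large the fixed value of $k$ is.

**Remark 2.** For $D=1$, policies that choose $w_t$ before seeing $X_t$ have long-run minimax regret exactly $1/(4k)$. The upper bound is Maurey's sampling applied to (3). The lower bound follows from independent Bernoulli$(1/2)$ forecasts and $\|w_t\|_2^2\ge1/k$. Thus the current forecasts reduce the price of sparsity to order $1/k^2$ under rare admissions, and remove it under movement of order $1/k^2$. There is no conflict with Beygelzimer et al. (2015), whose booster sees only the predictions of its $k$ base learners.

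## 4 DISCUSSION

For a single series and a large pool, $k$ active experts can match the oracle ensemble with root mean squared movement of order $1/k$, and no smaller order suffices. Our results leave one constant in this threshold undetermined. Theorem 2 shows that regret becomes $o(1/k)$ exactly at $b=1$, whereas zero long-run regret is proved only for $b\ge C$. We also do not determine sharp constants for $D>1$.

Randomization is essential. Against a deterministic policy, let $y_t=0$, let the previously active experts forecast one, and let all others forecast zero. The simple mean has loss at most $(k/N)^2$, while the policy has loss at least $(1-\sqrt k\|w_t-w_{t-1}\|_2)_+^2$.

Algorithm 1 requires one convex quadratic program and one vertex computation per period. We make no computational claim for the policies attaining Theorems 2 and 3.

## APPENDIX

Appendix A describes the instances used in all lower bounds. Appendices B, C, and D prove Theorems 1, 2, and 3.

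## A INSTANCES FOR THE LOWER BOUNDS

Let $P$ be a finitely supported law on $\mathbb B$ with mean $p$, and let $\theta\in\mathbb B$. In the instance $(P,\theta)$, all $x_{t,i}$ are independent with law $P$, and $y_t=\theta$. In particular, $w_{t-1}$ is independent of $X_t$.

The simple mean has expected loss at most $\|p-\theta\|_2^2+1/(4N)$. Taking $t$ uniform on $\{2,\dots,T\}$, independently of everything else, gives

$$\mathrm{Reg}_T\ge\Big(1-\frac1T\Big)\mathbb E\ell_t(w_t)-\|p-\theta\|_2^2-\frac1{4N}.\tag{5}$$

Each lower bound below estimates $\mathbb E\ell_t(w_t)$ for this random $t$ and $N\ge k$, and then lets $T\to\infty$ followed by $N\to\infty$.

For $D=1$, these instances satisfy Assumptions 1, 2, and 4 of Anonymous (2026), with the identity transformation and uniform prior weights. Assumption 3 concerns only tuning parameters.

## B PROOF OF THEOREM 1

Two lemmas control the calibration and thinning steps. The first borrows the idea of counting the degrees of freedom of a projection through Stein's identity (Meyer & Woodroofe 2000). It requires no conditioning or leverage assumption on the matrix.

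**Lemma 1.** *Let $a\in[0,\infty)^N$, let $\xi_i=\phi(a_i,U_i)$, and let $A$ be any real matrix with $N$ columns. Then*
$$\mathbb E\operatorname{dist}\big(\xi,\{v\ge0:Av=Aa\}\big)^2\le2\operatorname{rank}A.$$

*Proof.* For Lipschitz $f$, Fubini's theorem gives

$$\mathbb E[(\xi_i-a_i)f(\xi_i)]=\int_0^\infty f'(z)\,\mathbb E[(\xi_i-a_i)1\{\xi_i>z\}]\,dz=\mathbb E[\tau_i(\xi_i)f'(\xi_i)1\{\xi_i>0\}].\tag{6}$$

If $0<a_i\le1$, the continuous part of $\xi_i$ has density $a_i/2$ on $(0,2)$, and $\tau_i(z)=(2-z)(2+z-2a_i)/2$. If $a_i>1$, then $\xi_i$ is uniform on $[a_i-1,a_i+1]$, and $\tau_i(z)=\{1-(z-a_i)^2\}/2$. If $a_i=0$, take $\tau_i=0$. In every case, $0\le\tau_i\le2$.

Fix $\varepsilon>0$ and put $Q=A^\top A/\varepsilon$. Let $v$ attain
$$F_\varepsilon=\min_{v\ge0}\big\{\|v-\xi\|_2^2+(v-a)^\top Q(v-a)\big\},$$
and write $s=Q(v-a)$. The optimality conditions are $v=(\xi-s)_+$. Hence $\xi_i-v_i=\min\{\xi_i,s_i\}$. Since $\xi_i\ge0$, we have $(\xi_i-v_i)^2\le s_i(\xi_i-v_i)$, so

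$$F_\varepsilon\le s^\top(\xi-v)+s^\top(v-a)=s^\top(\xi-a).\tag{7}$$

The map $\xi\mapsto v$ is a proximal map and is therefore Lipschitz. With $J=\{j:v_j>0\}$,
$$(\mathrm{Id}+Q_{JJ})v_J=\xi_J+(Qa)_J.$$
Vary $\xi_i$ with the other coordinates fixed. The values yielding a given $J$ form an interval, because they are described by affine inequalities. Thus $J$ is locally constant except at finitely many values, and elsewhere
$$\frac{\partial s_i}{\partial\xi_i}=\lambda_i:=\begin{cases}[Q_{JJ}(\mathrm{Id}+Q_{JJ})^{-1}]_{ii},&i\in J,\\0,&i\notin J.\end{cases}$$
The $\lambda_i$ are nonnegative and sum to at most $\operatorname{rank}A$. Applying (6) conditionally to each term of (7) gives $\mathbb EF_\varepsilon\le2\operatorname{rank}A$.

As $\varepsilon\downarrow0$, the minimizers remain bounded, and each limit point satisfies $Av=Aa$. Hence $F_\varepsilon$ increases to the squared distance in the statement. Monotone convergence completes the proof. □

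**Lemma 2.** *The output of Section 2.2 is a $k$-sparse vector $w\in\Delta_N$ with $Xw=Xu$ and $\mathbb E\|w-\xi/m\|_2^2\le C_0D/k^2$, for an absolute constant $C_0$.*

*Proof.* In both cases $v'\in\mathcal K$, so $w\in\Delta_N$ and $Xw=Xu$. Put $d=\|v-\xi\|_2$. Lemma 1 gives $\mathbb Ed^2\le2(D+1)$.

For $a'\ge a$, the difference $\phi(a',U)-\phi(a,U)$ is a constant plus a variable in $[0,2]$ with mean at most $a'-a$. Therefore

$$\operatorname{Var}\{\phi(a',U)-\phi(a,U)\}\le2|a'-a|.\tag{8}$$

In particular, $\zeta=m-\sum_i\xi_i$ satisfies $\mathbb E\zeta^2\le2m$.

Suppose that $|S|\le k/4$. If $\mu=0$, then $v'=v$ is supported on $S$. Otherwise, the chosen vertex has at most $D+1$ entries strictly between $0$ and $c$. The mass outside $S$ is still $\mu$, so at most $k/4$ entries outside $S$ are at least $c$. The support of $v'$ thus has size at most $k/4+k/4+D+1\le k$.

Moreover, $\mu=m-\sum_{i\in S}v_i\le|\zeta|+\sqrt k\,d/2$. The replaced entries have sum of squares at most $c\mu$, so
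$$\|v'-\xi\|_2^2\le d^2+4\mu^2/k\le3d^2+\zeta^2/m.$$
The right side has expectation at most $6(D+1)+2$.

The remaining event, $|S|>2m$, has probability at most $e^{-m/3}$ by the Chernoff bound. On this event, $v'$ has at most $D+1$ positive entries. Since $\xi_i\le mu_i+2\cdot1\{i\in S\}$, we have $\|v'-\xi\|_2^2\le6m^2+16|S|$. By Cauchy–Schwarz, this event contributes $O((1+m^2)e^{-m/6})=O(1)$ to the expectation. Dividing by $m^2$ proves the lemma. □

*Proof of Theorem 1.* **Upper bound.** Condition on the data and the reference weights, which are independent of $U$. By (8),
$$\mathbb E\|(\xi_t-\xi_{t-1})/m\|_2^2\le\|u_t-u_{t-1}\|_2^2+\frac2m\|u_t-u_{t-1}\|_1\le2\|u_t-u_{t-1}\|_1^2+\frac1{m^2}.$$
Lemma 2 at periods $t-1$ and $t$, together with the triangle inequality, gives the movement bound. The remaining upper bounds follow from (4).

**Lower bound.** Translate $\mathbb B$ to be centered at zero. Take $\theta=0$ and $P$ uniform on $\{\pm\mathbf e_j/2:j\le D\}$. The function $w\mapsto\mathbb E\|X_tw\|_1$ is convex and permutation invariant. Among weights supported on $k$ given experts, it is therefore minimized by equal weights.

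For equal weights, each coordinate of $X_tw$ has the law of $Z/(2k)$, where $Z$ is a sum of $k$ independent symmetric $\{0,\pm1\}$-valued variables. We have $\mathbb EZ^2=k/D\ge1$ and $\mathbb EZ^4\le4(k/D)^2$. Hölder's inequality gives
$$\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\frac12\sqrt{k/D}.$$
Since $w_t-w_{t-1}$ has at most $2k$ nonzero entries,
$$\frac14\sqrt{\frac Dk}\le\mathbb E\|X_tw_{t-1}\|_1\le\mathbb E\|X_tw_t\|_1+\frac12\mathbb E\|w_t-w_{t-1}\|_1\le\sqrt{D\,\mathbb E\ell_t(w_t)}+\sqrt{\frac k2\mathrm{Mov}_T}.$$
If $\mathrm{Mov}_T\le D/(32k^2)+o(1)$, then $\mathbb E\ell_t(w_t)\ge1/(64k)-o(1)$. Now apply (5). □

## C PROOF OF THEOREM 2

The upper bound uses a sample of fixed size with a sharp variance bound. Determinantal designs (Loonis & Mary 2019) provide one, and we record the properties needed.

**Lemma 3.** *Let $\nu$ be a probability on a finite set $I$, and let $n\ge1$ be an integer with $n\nu_i\le1$ for all $i$. There is a random set $S\subseteq I$ of size $n$ such that $G(f)=n^{-1}\sum_{i\in S}f_i-\nu(f)$ satisfies*
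$$\mathbb EG(f)=0,\qquad\mathbb EG(f)^2\le\nu(f^2)/n,\qquad\|G(f)\|_{L^q}\le C_q\|f\|_\infty/\sqrt n$$
*for every deterministic $f$ and finite $q\ge1$, where $C_q$ depends only on $q$.*

*Proof.* Numbers in $[0,1]$ with integer sum $n$ form the diagonal of a real orthogonal projection of rank $n$ (Horn 1954). Choose such a projection $\Pi$ with $\Pi_{ii}=n\nu_i$. There is a random set of size $n$ with $\Pr(J\subseteq S)=\det\Pi_{JJ}$ for all $J$ (Lyons 2003). This gives the mean. With $F=\operatorname{diag}(f)$, it also gives
$$\operatorname{Var}\sum_{i\in S}f_i=n\nu(f^2)-\operatorname{tr}\{(\Pi F\Pi)^2\}\le n\nu(f^2).$$
Expanding in principal minors,
$$\mathbb E\exp\sum_{i\in S}f_i=\det\{\mathrm{Id}+\Pi(e^F-\mathrm{Id})\Pi\}\le\exp\{n\nu(e^f-1)\}.$$
For $\|f\|_\infty\le1$, apply this to $\pm f/\sqrt n$. It yields $\mathbb Ee^{\pm\sqrt nG(f)}\le e$, which implies the moment bounds. □

**Lemma 4.** *Let $D=1$, $g\in[0,1]$, and $\varepsilon>0$. For all $k\ge k_0(\varepsilon)$, all $N$, and all $u\in\Delta_N$, there is a $k$-sparse policy such that, for every forecast sequence and every period,*
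$$\mathbb E\|w_{t+1}-w_t\|_2^2\le\frac{(g+\varepsilon)^2}{k^2},\qquad\mathbb E\{X_t(w_t-u)\}^2\le\frac{(1-g)^2+\varepsilon}{4k},\qquad|\mathbb EX_t(w_t-u)|\le\frac\varepsilon k.$$
*If $g=0$, the weights do not move.*

*Proof.* The policy removes a fraction $g$ of the current sampling error and lets earlier corrections decay slowly. A small final adjustment controls the bias.

**Step 1: the sample.** If $u$ is $k$-sparse, use $u$. Otherwise, choose $m\ge k$ with $\sum_i\min\{1,mu_i\}=k$. Let $I=\{i:0<mu_i<1\}$. Then $n=\sum_{i\in I}mu_i$ is an integer in $[1,k]$. Put $\nu_i=mu_i/n$ on $I$, and draw $S$ from Lemma 3.

For a function $f$ on $I$ with sample mean $\bar f$, define
$$w_i(f)=1\{i\in S\}\frac{1+f_i-\bar f}m\quad(i\in I),\qquad w_i(f)=u_i\quad(i\notin I).$$
These weights are $k$-sparse and sum to one. They are nonnegative if $\|f\|_\infty\le1/2$.

On $I$, let $z_t=x_t-\nu(x_t)$ and $\sigma_t^2=\nu(z_t^2)\le1/4$. With sample covariances normalized by $n$,

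$$X_t\{w(f)-u\}=\frac nmL_t(f),\qquad L_t(f):=G(z_t)+\operatorname{Cov}_S(f,z_t),\tag{9}$$

$$\|w(f)-w(f')\|_2^2\le m^{-2}\sum_{i\in S}(f_i-f_i')^2.\tag{10}$$

If $n\le\varepsilon k$, the constant choice $w(0)$ suffices: it is unbiased and has mean squared error at most $n/(4m^2)\le\varepsilon/(4k)$. We may therefore assume that $n$ is large.

**Step 2: the corrections.** Fix $\delta\in(0,1)$. Constants in $O(\cdot)$ below depend only on $\delta$ and the order of the moment. Inner products and $\|\cdot\|_\nu$ refer to $L^2(\nu)$. Set $c_t=g/\max\{\sigma_t^2,\delta\}$, $h_0=0$, and
$$e_t=G(z_t)+(1-\delta)\langle h_{t-1},z_t\rangle,\qquad h_t=(1-\delta)h_{t-1}-c_te_tz_t.$$
Define deterministic operators by $A_0=\mathrm{Id}$ and
$$B_t=\delta\,\mathrm{Id}+(1-\delta)A_{t-1},\qquad A_t=B_t(\mathrm{Id}-c_tz_t\otimes z_t),$$
where $(z\otimes z)f=\langle z,f\rangle z$. They are contractions, because $0\le c_t\sigma_t^2\le1$. By induction,
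$$G(f)+\langle h_t,f\rangle=G(A_tf),\qquad e_t=G(B_tz_t).$$
Consequently,

$$\mathbb Ee_t=0,\qquad\mathbb Ee_t^2\le\sigma_t^2/n.\tag{11}$$

The operators $K_t=A_t-\mathrm{Id}$ satisfy
$$K_t=(1-\delta)K_{t-1}(\mathrm{Id}-c_tz_t\otimes z_t)-c_tz_t\otimes z_t.$$
Thus $K_t$ has trace norm at most $1/\delta$. Its operator norm is at most two, so its squared Hilbert–Schmidt norm is at most $2/\delta$. Since $\langle h_t,f\rangle=G(K_tf)$, summing the variance bound of Lemma 3 over an orthonormal basis gives $\mathbb E\|h_t\|_\nu^2\le2/(\delta n)$. With (11), this yields

$$\big(\mathbb E\|h_t-h_{t-1}\|_\nu^2\big)^{1/2}\le\frac{g+\sqrt{2\delta}}{\sqrt n}.\tag{12}$$

The same recursion, with $c_t\sigma_t\le\delta^{-1/2}$, gives $\|K_tf\|_\infty\le\delta^{-3/2}\|f\|_\nu$. Hence $\|B_tz_t\|_\infty=O(1)$, and $\|e_t\|_{L^q}=O(n^{-1/2})$ for each finite $q$.

**Step 3: passing to the sample.** Both $h_t$ and $h_t-h_{t-1}$ have the form $\sum_{s\le t}\alpha_se_sz_s$, with deterministic coefficients satisfying $\sum_s|\alpha_s|=O(1)$. In particular, $\|h_t\|_\infty$ has $L^q$ norm $O(n^{-1/2})$.

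Hölder's inequality and Lemma 3 give $\mathbb E|e_se_{s'}G(z_sz_{s'})|=O(n^{-3/2})$. Expanding the square and using (12), we obtain

$$\mathbb E\sum_{i\in S}(h_{t,i}-h_{t-1,i})^2\le(g+\sqrt{2\delta})^2+O(n^{-1/2}).\tag{13}$$

Since $\nu(h_t)=\nu(z_t)=0$,
$$L_t(h_t)=(1-c_t\sigma_t^2)e_t+r_t,\qquad r_t=G(h_tz_t)-G(h_t)G(z_t).$$
The same expansion gives $\|r_t\|_{L^2}=O(1/n)$. It also gives $|\mathbb Er_t|=O(\sigma_t/n)$, because $G(z_t)$ and $G(z_sz_t)$ have $L^2$ norm at most $\sigma_t/\sqrt n$. By (11),

$$n\,\mathbb EL_t(h_t)^2\le\max\{(1-g)^2/4,\delta\}+O(n^{-1/2}).\tag{14}$$

**Step 4: bias and nonnegativity.** If $\sigma_t\ge n^{-1/4}$, set $\beta_t=\mathbb Er_t/\mathbb E\operatorname{Var}_S(z_t)$. Otherwise, set $\beta_t=0$. This number depends only on the design and the forecasts through period $t$. Since $\mathbb E\operatorname{Var}_S(z_t)\ge(1-1/n)\sigma_t^2$, we have $|\beta_t|=O(n^{-3/4})$.

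Put $f_t=h_t-\beta_tz_t$. Then $\mathbb EL_t(f_t)$ is zero in the first case and $O(n^{-5/4})$ in the second. The policy uses
$$w_t=w(\tilde f_t),\qquad\tilde f_t=f_t\,1\{\|f_t\|_\infty\le1/2\}.$$
We have $\|\tilde f_t-f_t\|_\infty\le4\|f_t\|_\infty^3$, whose $L^2$ norm is $O(n^{-3/2})$. Since $L_t$ is 1-Lipschitz in the supremum norm, $|\mathbb EL_t(\tilde f_t)|=O(n^{-5/4})$.

Also, $\|\tilde f_t-h_t\|_\infty$ has $L^2$ norm $O(n^{-3/4})$. Thus (13) and (14) hold for $\tilde f_t$, with remainders $O(n^{-1/4})$. Substitute in (9) and (10), use $n\le k\le m$, and choose first $\delta$ small and then $k$ large. When $g=0$, all the corrections vanish. □

*Proof of Theorem 2.* **Upper bound.** Divide time into blocks of length $\lceil\sqrt T\rceil$. Run (3) on the block-average losses, with the number of blocks as its horizon. The reference weights are constant within blocks and have vanishing average regret. Restart the policy of Lemma 4 in each block. Block boundaries and the last incomplete block contribute $o(1)$ to movement and regret.

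Within a block with reference weights $u$,
$$\mathbb E\ell_t(w_t)-\ell_t(u)\le\mathbb E\{X_t(w_t-u)\}^2+2|\mathbb EX_t(w_t-u)|\le\frac{(1-g)^2+9\varepsilon}{4k}.$$
For $b>0$, take $g<\min\{1,\sqrt b\}$ and $\varepsilon\le\sqrt b-g$. Let $k\to\infty$, then $\varepsilon\downarrow0$, and finally $g\uparrow\min\{1,\sqrt b\}$. For $b=0$, take $g=0$.

**Lower bound.** Take $P=\mathrm{Bernoulli}(1/2)$ and $\theta=1/2$. Write
$$e=X_tw_{t-1}-\tfrac12,\quad e'=X_tw_t-\tfrac12,\quad d=w_t-w_{t-1},\quad q=\|w_{t-1}\|_2^2\ge1/k.$$
Suppose that $r$ experts leave the active set, and let $\mu$ be their total preceding weight. Cauchy–Schwarz, applied to the departing and to the retained experts, gives
$$\mu\le\sqrt k\|d\|_2,\qquad(1-\mu)^2\le(k-r)q.$$
Therefore
$$\frac{k+r}q\le\frac{2k}q-\frac1{q^2}+\frac{2\mu}{q^2}\le k^2(1+2\mu)\le k^2(1+\mu)^2.$$
The vector $d$ has at most $k+r$ nonzero entries, so $2|e-e'|\le\sqrt{k+r}\,\|d\|_2$. With $Z=2|e|/\sqrt q$ and $Y=k\|d\|_2$, it follows that
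$$Z\le2\sqrt k|e'|+Y+Y^2/\sqrt k.$$
We may replace $Y^2$ by $Z^2$: this increases the right side if $Y<Z$, and the resulting inequality is trivial if $Y\ge Z$.

Given $w_{t-1}$, the variable $Z$ is the absolute value of a normalized Rademacher sum. Hence $\mathbb EZ^2=1$ and $\mathbb EZ^4\le3$. Taking $L^2$ norms yields
$$1\le2\sqrt{k\,\mathbb E\ell_t(w_t)}+k\sqrt{\mathrm{Mov}_T}+\sqrt{3/k}.$$
The claim follows from (5). □

## D PROOF OF THEOREM 3

Let $H_k$ be the convex hull of $k$ independent draws from a law $P$ on $\mathbb B$ with mean $p$. Define
$$F_k(P,\theta)=\mathbb E\operatorname{dist}(\theta,H_k)^2-\|p-\theta\|_2^2.$$
The first lemma reduces the online problem to this quantity.

**Lemma 5.** *For all $D$ and $k$, $R^{\rm adm}_D(k,0)=\sup F_k(P,\theta)$, where the supremum is over finitely supported $P$ and $\theta\in\mathbb B$.*

*Proof.* In the instance $(P,\theta)$, a period without an admission has its aggregate in the hull of at most $k$ independent draws. All squared distances are at most one. Thus
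$$\mathbb E\ell_t(w_t)\ge\mathbb E\operatorname{dist}(\theta,H_k)^2-\mathrm{Adm}_T,$$
and (5) proves the lower bound.

For the upper bound, run (3) and maintain $k$ independent indices, each with law $u_t$. As in limited-switching algorithms, update each index by a maximal coupling of $u_{t-1}$ and $u_t$. By (4), some index changes with probability at most $k\eta/2$.

After seeing $X_t$, let $P=\sum_iu_{t,i}\delta_{x_{t,i}}$, so that $p=X_tu_t$. Consider rules assigning to each possible index tuple a point $v$ in the hull of its forecasts. These rules form a finite-dimensional compact convex set. The payoff $\mathbb E\|v-\theta\|_2^2-\|p-\theta\|_2^2$ is continuous, convex in the rule, and affine in $\theta$. For fixed $\theta$, its minimum is $F_k(P,\theta)$. By the minimax theorem, one rule satisfies
$$\mathbb E\|v-y\|_2^2-\|p-y\|_2^2\le\max_{\theta\in\mathbb B}F_k(P,\theta)\qquad\text{for every }y\in\mathbb B.$$
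Use this rule, mixed with total weight $1/T$ spread uniformly over the indices. The support is then exactly the set of indices, and the loss changes by at most $2/T$. Together with (4), this proves the upper bound. □

The next proof combines a step of Frank & Wolfe (1956) with the exchangeability argument of the sampling lemma (Gärtner & Welzl 2001). At $\theta=p$, it gives root mean squared distance $O(\sqrt D/k)$. This improves the dimension dependence in the bound of Hayakawa (2026), though at a lower confidence level.

**Lemma 6.** *For every law $P$ on $\mathbb B$ and $\theta\in\mathbb B$, we have $F_k(P,\theta)\le8(D+1)/\{k(k+1)\}$.*

*Proof.* Write $f_j=F_j(P,\theta)$, which is nonincreasing in $j$. We may assume $f_k>0$. Let $v_j$ be the point of $H_j$ nearest to $\theta$, let $x$ be the next draw, and put $\gamma=\langle v_j-\theta,v_j-x\rangle\le1$.

Convexity gives $f_j\le2\mathbb E\langle v_j-\theta,v_j-p\rangle\le2\mathbb E\gamma_+$. Moving to $v_j+\gamma_+(x-v_j)\in H_{j+1}$ reduces the squared distance by at least $\gamma_+^2$. Hence $\mathbb E\gamma_+^2\le f_j-f_{j+1}$.

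If $\gamma>0$, deleting $x$ from the $j+1$ draws strictly increases the distance to their hull. By Carathéodory's theorem, at most $D+1$ draws have this property. Exchangeability gives $\Pr(\gamma>0)\le(D+1)/(j+1)$. For $j<k$, Cauchy–Schwarz now yields
$$f_j^2\le\frac{4(D+1)}{j+1}(f_j-f_{j+1}),\qquad\text{so}\qquad\frac1{f_{j+1}}-\frac1{f_j}\ge\frac{j+1}{4(D+1)}.$$
Sum over $j<k$ and use $f_1=\mathbb E\|x-p\|_2^2\le1/4$. □

*Proof of Theorem 3.* **(i)** For $D=1$,
$$\mathbb E\operatorname{dist}(\theta,H_k)^2=\int_0^\theta2(\theta-s)P([0,s])^k\,ds+\int_\theta^12(s-\theta)P([s,1])^k\,ds.$$
This is convex in $P$. The laws on a given finite set with a given mean form a polytope whose vertices have at most two atoms. It therefore suffices to consider such laws in Lemma 5.

A point mass gives $F_k=0$. For a two-point law, map the atoms affinely to $0$ and $1$. This multiplies $F_k$ by a factor of at least one and produces a Bernoulli$(q)$ law, although the transformed $\theta$ may lie outside $[0,1]$.

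For $\theta\ge1$, the function $F_k$ is affine in $\theta$ with slope $-2(\mathbb E\max H_k-q)\le0$. Symmetrically, it is nondecreasing for $\theta\le0$. We may thus restrict $\theta$ to $[0,1]$, where
$$F_k=(1-q)^k\theta^2+q^k(1-\theta)^2-(\theta-q)^2.$$
This proves $R^{\rm adm}_1(k,0)=V_k$.

For $k=1$, the expression is $q(1-q)$. For $k\ge2$ and $0<q<1$, put $a=(1-q)^k$ and $c=q^k$. The maximum over $\theta$ is attained at $(q-c)/(1-a-c)\in[0,1]$ and equals

$$\frac{aq^2+c(1-q)^2-ac}{1-a-c}.\tag{15}$$

With $s=q(1-q)\le1/4$, this is $s/2$ for $k=2$ and $s(1-s)/3$ for $k=3$. The stated values follow.

By symmetry, take $q\le1/2$. Then $c\le2^{1-k}(1-a)$, so (15) equals
$$\{1+O(2^{-k})\}\frac{aq^2}{1-a}+O(2^{-k})$$
uniformly in $q$. With $\lambda=kq$, we have $k^2aq^2/(1-a)\le\lambda^2/(e^\lambda-1)$, with equality in the limit for fixed $\lambda$. This proves the asymptotic formula.

**(ii)** The upper bound follows from Lemmas 5 and 6. For the lower bound, center $\mathbb B$ at zero. Let $P$ give probability $1/(2k)$ to each $\mathbf e_j/2$ and the remaining probability to zero, and take $\theta=p$. Each $\mathbf e_j/2$ is absent from the sample with probability at least $1/2$. Its coordinate then contributes $1/(16k^2)$ to the squared distance. Hence $F_k(P,p)\ge D/(32k^2)$.

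**(iii)** Take $P=\mathrm{Bernoulli}(q)$ and $\theta=q=(1-\rho)/(2k)$. All previously active experts forecast zero with probability at least $1-kq=(1+\rho)/2$. If no expert is admitted in such a period, the loss is $q^2$. Therefore
$$\mathbb E\ell_t(w_t)\ge q^2\Big(\frac{1+\rho}2-\mathrm{Adm}_T\Big)\ge\frac{(1-\rho)^3}{8k^2}-o(1),$$
and (5) completes the proof. □
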